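# Bounding Parameter-Free Retrieval Error Without the Hanson–Wright Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that stores one adapter per task must decide which adapter to use on each test input. Le, Bui, Hoang and Hoang (2026) make this choice by comparing Gaussian likelihoods, and prove that the error is exponentially small when the tasks are separated. Their proof splits each squared Mahalanobis distance into a quadratic and a linear part, and relies on a Hanson–Wright inequality for dependent coordinates. We give a short proof that needs neither the split nor that inequality. The unsquared distance is convex and Lipschitz, so the theorem's concentration hypothesis applies to it directly. Under the same assumptions, this proves the full theorem, removes a term from the denominator of its exponent, and replaces an unspecified constant $c\le 1/16$ by $c=1/4$. A separate example shows that $1/4$ is the best possible constant.

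## 1 Introduction

Many continual learning systems freeze a pre-trained model and train a small adapter for each new task. Test inputs carry no task label, so the system needs a rule for choosing among the adapters. The PROTEUS method of Le et al. (2026) stores a few Gaussian components with each adapter and selects the component of highest likelihood. Their main theorem (Theorem 3.4, restated there as Theorem A.3) bounds the probability that this rule selects the wrong task. Their other guarantees are derived from it.

**Challenge and Prior Approaches.** An input's embedding is assumed Gaussian only under its own adapter. Under a competing adapter, one knows only that convex Lipschitz functions of the embedding concentrate, and that the squared distance $Z$ to each component has a large mean. The difficulty is to deduce that $Z$ is rarely small, since $Z$ is not Lipschitz. Le et al. expand $Z$ about the mean embedding and apply the theorem of Adamczak (2015) to the quadratic part. They bound the linear part separately, merge the two bounds, and finally maximize over the unknown value of $\mathbb{E}Z$.

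**Solution Approach.** We work with $R=\sqrt Z$, which concentrates by hypothesis. Its variance is therefore small, so $(\mathbb{E}R)^2=\mathbb{E}Z-\operatorname{Var}R$ is large. A small value of $Z$ then forces $R$ far below its mean, and the same hypothesis makes this unlikely.

**Technical Contribution.**

1. **An elementary proof.** We prove a stronger form of the per-input bound (Theorem 3.3). The whole proof is in App. A.1 and quotes no concentration theorem.
2. **The consequences.** The guarantees for batch voting and for sufficient separation follow in a few lines each (Corollary 3.4 and Theorem 3.5).
3. **The optimal constant.** The inequality of Le et al. holds in general exactly when $c\le1/4$ (Proposition 3.6).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

There are $n\ge2$ tasks; with one task no error is possible. Task $i$ has an embedding map $h_i$ into $\mathbb{R}^d$ and $\tau$ components $(m_i^s,\Lambda_i^s)$, $s\in[\tau]$, where each $\Lambda_i^s$ is positive definite. Its data distribution is a mixture of $\mathcal D_i^1,\dots,\mathcal D_i^\tau$. For an input $x$, put
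$$
Z_i^s\triangleq\big\|(\Lambda_i^s)^{-1/2}\big(h_i(x)-m_i^s\big)\big\|^2 .
$$
The retrieved task is
$$
\hat k(x)\in\operatorname*{argmin}_{i\in[n]}\ \min_{s\in[\tau]}\big(Z_i^s+\log|\Lambda_i^s|\big), \tag{1}
$$
where $|\cdot|$ is the determinant and ties may be broken in any way.

Fix a *true* component $(k,t)$ and draw $x\sim\mathcal D_k^t$. The $(n-1)\tau$ components $(i,s)$ with $i\ne k$ are called *false*. The error event is $E_k^t\triangleq\{\hat k(x)\neq k\}$.

### 2.2 Related Work

**Error bounds for task retrieval.** The setting, the assumptions and the original forms of Theorem 3.3, Corollary 3.4 and Theorem 3.5 are due to Le et al. (2026). Theirs is the only earlier proof of the per-input bound that we know. We keep its opening step, a union bound at the threshold $(1+\delta/2)d$. Heidari et al. (2026) bound routing error by overlaps of fitted densities, and Khademi Nori and Wang (2026) bound task confusion by a Chernoff–Bhattacharyya argument for Gaussian classes. Both work in a single frozen feature space. Here each task has its own embedding, and the competing embeddings need not be Gaussian.

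**Concentration of quadratic forms.** Adamczak (2015) proves the Hanson–Wright inequality under convex concentration. The elementary proof of Ziemann (2025) concerns independent coordinates, which are not available here.

Passing to the square root of a nonnegative quadratic form is a known device. Tao and Vu (2011) study the distance from a random vector to a subspace by combining convex concentration with moments of the squared distance. Closest to our argument, Louart and Couillet (2018) obtain a Hanson–Wright-type bound from the fact that $y\mapsto\|A^{1/2}y\|$ is convex and Lipschitz. The variance estimate and the Chernoff calculations below are also standard. What we add is the observation that this device, applied to the uncentered distance and to its lower tail only, proves the retrieval theorem outright and with the optimal constant.

## 3 Retrieval Error Analysis

The following are the hypotheses of Le et al., stated for the fixed true component. They take $\delta$ to be the largest value satisfying A2-1; we allow any such value.

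**Assumption 3.1 (Clustered Data Distribution).** For $x\sim\mathcal D_k^t$, the vector $h_k(x)$ has law $\mathcal N(m_k^t,\Lambda_k^t)$.

**Assumption 3.2 (Cluster Separation and Regularity).** There are $\delta\ge0$ and $K,\lambda_0>0$ such that the following hold for $x\sim\mathcal D_k^t$ and each false component $(i,s)$.

- **A2-1. Separation.** $\mathbb{E}Z_i^s\ge(1+\delta)d$.
- **A2-2. Concentration.** Let $Y_i\triangleq h_i(x)-\mathbb{E}h_i(x)$. For all convex $1$-Lipschitz $\varphi:\mathbb{R}^d\to\mathbb{R}$ and all $v>0$,
$$\Pr\big(|\varphi(Y_i)-\mathbb{E}\varphi(Y_i)|\ge v\big)\le2e^{-v^2/K^2}.$$
- **A2-3. Well-conditioning.** $\Lambda_i^s\succeq\lambda_0I$.

Throughout, write
$$
\kappa\triangleq\min_{(i,s):\,i\ne k}\log\frac{|\Lambda_i^s|}{|\Lambda_k^t|},\qquad
b\triangleq\frac{K^2}{\lambda_0},\qquad
M\triangleq(1+\delta)d,\qquad
z\triangleq\frac{d\delta}{2}+\kappa .
$$

**Theorem 3.3 (Per-Input Retrieval Error).** *Under Assumptions 3.1 and 3.2, if $\delta\ge\max(0,-2\kappa/d)$, then*
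$$
\Pr(E_k^t)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4(n-1)\tau\exp\Big(-\frac{z^2}{4b(M+z)}\Big). \tag{2}
$$
*In particular, with $\sigma^2\triangleq b^2+b(1+\delta)$ and any $0<c\le1/4$,*
$$
\Pr(E_k^t)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4(n-1)\tau\exp\Big(-c\,\frac{(d\delta/2+\kappa)^2}{\sigma^2d+b(d\delta/2+\kappa)}\Big). \tag{3}
$$

App. A.1 contains the proof. Eq. (3) is the inequality of Le et al., who obtain it with $c=\min(c_1/4,1/16)$, where $c_1$ is the unspecified constant in Adamczak's theorem.

**What the proof avoids.** Adamczak's proof diagonalizes the form, restricts it to a region where its gradient is bounded, builds a convex Lipschitz extension, and compares quantiles, medians and means. The reward is a bound in terms of the Frobenius norm of the matrix. The retrieval theorem has no use for this precision, since Le et al. immediately bound that norm by $\sqrt d/\lambda_0$. Our proof contains none of these steps. It also has no linear term to treat, no pair of tails to merge, and no optimization over $\mathbb{E}Z_i^s$.

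Voting turns the per-input bound into a bound for batches.

**Corollary 3.4 (Batch Retrieval Error).** *Suppose Theorem 3.3 applies to every component of task $k$, and the right side of (2) is at most $p<1/2$ for each of them. Draw $B$ inputs independently, each from some component of task $k$. Then the plurality of their votes under (1) differs from $k$ with probability at most $\big(4p(1-p)\big)^{B/2}$.*

The per-input bound also tells us how much separation is enough.

**Theorem 3.5 (Sufficient Separation).** *Let $0<\epsilon<1$, $L\triangleq\log(4n\tau/\epsilon)$ and $\kappa^-\triangleq\max(0,-\kappa)$. Under Assumptions 3.1 and 3.2, we have $\Pr(E_k^t)\le\epsilon$ provided that*
$$
\delta\ \ge\ 8\max(1,4b)\,\frac Ld+4\max(1,\sqrt b)\sqrt{\frac Ld}+\frac{3\kappa^-}{d}. \tag{4}
$$

Theorem A.5 of Le et al. has the same form, with $L=\log(8n\tau/\epsilon)$ and with coefficients $8\max(1,b/c)$ and $2\max\big(2,\sqrt{(b^2+b)/c}\big)$. For $c\le1/4$ their condition implies (4), so their theorem follows.

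Finally, the short proof loses nothing in the constant.

**Proposition 3.6 (Optimality of the Constant).** *For every $c>1/4$, some instance satisfies the hypotheses of Theorem 3.3 and violates (3).*

## 4 Conclusion

The retrieval guarantee of Le et al. follows from a union bound, the Chernoff bound for a chi-square variable, and the concentration hypothesis applied to the Mahalanobis distance itself. This route is shorter, gives a stronger inequality, and determines the best universal constant in the original statement.

## Appendix A: Bounding the Task-Retrieval Error Rate

### A.1 Per-Input Retrieval Error

**Proof of Theorem 3.3.** Put $u=\delta/2$. Then $(1+u)d-\kappa=M-z$, and $z\ge0$ by hypothesis. If retrieval fails, some false component has $Z_i^s+\kappa\le Z_k^t$. Hence
$$
\Pr(E_k^t)\le\Pr\big(Z_k^t\ge(1+u)d\big)+\sum_{(i,s):\,i\ne k}\Pr\big(Z_i^s\le M-z\big). \tag{5}
$$

**The true component.** By Assumption 3.1, $Z_k^t\sim\chi^2_d$, so $\mathbb{E}e^{\eta Z_k^t}=(1-2\eta)^{-d/2}$ for $\eta<1/2$. Markov's inequality with $\eta=u/(2+2u)$ gives
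$$
\Pr\big(Z_k^t\ge(1+u)d\big)\le\exp\Big(-\frac d2\big(u-\log(1+u)\big)\Big)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big), \tag{6}
$$
because $u-\log(1+u)=\int_0^u\frac{v}{1+v}\,dv\ge\frac{u^2}{2(1+u)}$.

**A false component.** Let $R=\sqrt{Z_i^s}$. We claim that
$$
\Pr(R^2\le M-z)\le4\exp\Big(-\frac{z^2}{4b(M+z)}\Big). \tag{7}
$$
If $z>M$, the event is empty. If $z\le2b$, the right side is at least $4e^{-1/2}>1$. So assume $2b<z\le M$.

By A2-3, $R=\|(\Lambda_i^s)^{-1/2}(Y_i+\mathbb{E}h_i(x)-m_i^s)\|$ is a convex, $\lambda_0^{-1/2}$-Lipschitz function of $Y_i$. Thus A2-2 gives
$$
\Pr\big(|R-\mathbb{E}R|\ge v\big)\le2e^{-v^2/b}\qquad(v>0). \tag{8}
$$
Integrating, $\operatorname{Var}R\le\int_0^\infty2e^{-w/b}\,dw=2b$. By A2-1, $(\mathbb{E}R)^2=\mathbb{E}R^2-\operatorname{Var}R\ge M-2b$. On the event $R^2\le M-z$, we therefore have
$$
\mathbb{E}R-R\ \ge\ \sqrt{M-2b}-\sqrt{M-z}\ =\ \frac{z-2b}{\sqrt{M-2b}+\sqrt{M-z}}\ \ge\ \frac{z-2b}{2\sqrt{M+z}} .
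$$
Apply (8) at this value of $v$, and use $(z-2b)^2\ge z^2-4bz$:
$$
\Pr(R^2\le M-z)\le2\exp\Big(\frac{z}{M+z}-\frac{z^2}{4b(M+z)}\Big).
$$
Since $z/(M+z)\le1/2$ and $2\sqrt e<4$, this proves (7).

Substituting (6) and (7) into (5) gives (2). Eq. (3) follows because $\sigma^2d+bz=b^2d+b(M+z)\ge b(M+z)$. $\qquad\blacksquare$

### A.2 Batch-Wise Retrieval Error

**Proof of Corollary 3.4.** Let $N$ count the wrong votes. A wrong plurality requires $N\ge B/2$. The votes are independent, and each is wrong with probability at most $p$. With $\rho=(1-p)/p>1$, Markov's inequality gives
$$
\Pr(N\ge B/2)\le\rho^{-B/2}\,\mathbb{E}\rho^N\le\rho^{-B/2}(1-p+p\rho)^B=\big(4p(1-p)\big)^{B/2}.\qquad\blacksquare
$$

### A.3 Sufficient Separation

**Proof of Theorem 3.5.** Condition (4) implies
$$
\delta\ge\frac{8L}{d}+4\sqrt{\frac Ld}
\qquad\text{and}\qquad
z\ge16bL+2\sqrt{bLd}+\frac{\kappa^-}{2}.
$$
In particular $z\ge0$, so Theorem 3.3 applies.

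Multiply the first inequality by $d\delta$ and use $\delta\ge4\sqrt{L/d}$. This gives $d\delta^2\ge L(8\delta+16)$.

Multiply the second by $z$, and use $z\ge2\sqrt{bLd}$ and $z\ge16bL$. Since $M+z=d+3z-2\kappa$, this gives
$$
z^2\ge16bLz+4bLd+8bL\kappa^-\ge4bL(M+z).
$$
Both exponentials in (2) are thus at most $e^{-L}$, and $\Pr(E_k^t)\le4n\tau e^{-L}=\epsilon$. $\qquad\blacksquare$

## Appendix B: Optimality of the Constant

Nothing in App. A depends on this appendix. Here we use the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.6): if $g\sim\mathcal N(0,1)$ and $f:\mathbb{R}\to\mathbb{R}$ is $\ell$-Lipschitz, then
$$
\Pr\big(|f(g)-\mathbb{E}f(g)|\ge v\big)\le2e^{-v^2/(2\ell^2)}\qquad(v>0). \tag{9}
$$

**Proof of Proposition 3.6.** Fix $c>1/4$.

**Choice of parameters.** For large $d$, set
$$
\delta=d^{-1/3},\qquad\kappa=d^{3/4},\qquad r=\sqrt{d-\kappa},\qquad\gamma=(\sqrt M-r+1)^2,
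$$
with $M$ and $z$ as in Section 3. As $d\to\infty$,
$$
\sqrt M-r=\frac{d^{2/3}+d^{3/4}}{\sqrt M+r}\sim\frac{d^{1/4}}2,\qquad
\gamma\sim\frac{\sqrt d}{4},\qquad
\frac{z^2}{M+z}\sim\sqrt d .
$$
Also $d\delta^2/(8\delta+16)\to\infty$, and $\Pr(\chi_d^2\ge d)\to1/2$ by the central limit theorem. We can therefore fix $d\ge2$ such that $r>1$ and
$$
\gamma<\frac{cz^2}{M+z},\qquad
\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)<\frac14<\Pr(\chi^2_d\ge d). \tag{10}
$$

**The instance.** Take $b>0$ small enough that $a\triangleq\sqrt{M-b/2}>r$. Let $\tau=1$, so that component indices can be dropped, and let $n=1+\lceil e^{\gamma/b}\rceil$. Inputs are tuples $x=(x_1,\dots,x_n)\in(\mathbb{R}^d)^n$. Set
$$
h_i(x)=x_i,\qquad m_i=0,\qquad\Lambda_1=I,\qquad\Lambda_i=\operatorname{diag}(1,\dots,1,e^\kappa)\quad(i\ge2).
$$
Under $\mathcal D_j$ the blocks are independent, with $x_j\sim\mathcal N(0,\Lambda_j)$. For $i\ne j$, let $x_i=(W_i,0,\dots,0)$ with $W_i\sim\mathcal N(a,b/2)$.

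Let the true task be $k=1$. Assumption 3.1 holds, and every false component has log-determinant ratio $\kappa$. For $i\ge2$ we have $Z_i=W_i^2$ and $\mathbb{E}Z_i=a^2+b/2=M$, so A2-1 holds with equality. Eq. (9) with $\ell=\sqrt{b/2}$ gives A2-2 with $K=\sqrt b$, and A2-3 holds with $\lambda_0=1$. As $\delta$ and $\kappa$ are positive, all hypotheses of Theorem 3.3 are met.

**Letting $b\to0$.** On the interval $(r-1,r)$, the density of $W_i$ is at least $(\pi b)^{-1/2}e^{-\gamma/b}$. By independence,
$$
\Pr\Big(\min_{i\ge2}Z_i\ge r^2\Big)\le\Big(1-\frac{e^{-\gamma/b}}{\sqrt{\pi b}}\Big)^{n-1}\le e^{-1/\sqrt{\pi b}}\longrightarrow0 .
$$
Retrieval fails whenever $\min_{i\ge2}Z_i<r^2=d-\kappa$ and $Z_1\ge d$. By (10), the error probability therefore exceeds $1/4$ for all small $b$.

The second term on the right of (3) is at most
$$
8\exp\Big(\frac1b\Big[\gamma-\frac{cz^2}{bd+M+z}\Big]\Big),
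$$
which tends to $0$ by (10). The first term is a fixed number below $1/4$. So (3) fails for all small $b$. $\qquad\blacksquare$

## Appendix C: Limitations and Future Works

Proposition 3.6 concerns the constant that works uniformly over all parameters. Its example has small $b$ and a very large number of tasks, so better bounds may hold in particular regimes. We also keep the modeling assumptions of Le et al. and do not test whether trained embeddings satisfy them. The proof uses A2-2 and A2-3 only through the scalar inequality (8), which may be an easier condition to examine on data.
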